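# The Optimal Trade-Off Between Mistakes and Queries in Online Selective Sampling, at All Horizons at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

In online selective sampling, a learner predicts the labels of an iid stream and chooses which labels to observe. Hanneke and Yang (2021) showed that, for each fixed horizon $T$, running the CAL algorithm on a suitable subsequence attains the optimal distribution-free trade-off up to a factor $\log T$ in queries, a factor $d$ (the VC dimension) in mistakes, and an additive $d\log T$ mistakes. We remove both factors and the dependence on the horizon. For every VC class, any trade-off curve that is attainable at each horizon separately is attained by one algorithm at all horizons. The loss consists of numerical constant factors, an additive $O(1)$ queries and an additive $O(\log T)$ mistakes. For classes of infinite star number we determine the curve explicitly. In particular, every VC class admits an algorithm making $O(d\log T)$ mistakes and at most $T/\log T$ queries for all $T$, which answers the open problem of Hanneke and Yang. This query rate cannot be improved in general, even if constants may depend on the distribution and the target.

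## 1 Introduction

A predictor deployed on a stream of data can often see a true label only by paying for it. It must then balance the number of labels it requests against the number of mistakes it makes. It also rarely knows how long it will be in use, so the balance should be right at every point in time.

Hanneke and Yang (2021) began the general study of this trade-off for iid instances labeled by a member of a class of VC dimension $d$. Their main theorem concerns the *trivial modifications* of CAL, which run the algorithm of Cohn, Atlas, and Ladner (1994) on a predetermined subsequence of the stream. Write $\mathcal M_T$ and $\mathcal Q_T$ for the worst-case expected numbers of mistakes and queries in $T$ rounds. They prove that for every algorithm $\mathcal A$ and every $T$, some trivial modification $\mathcal A'$ satisfies

$$\mathcal M_T(\mathcal A')\lesssim d\,\mathcal M_T(\mathcal A)+d\log T,\qquad \mathcal Q_T(\mathcal A')\lesssim \mathcal Q_T(\mathcal A)\log T. \tag{1}$$

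This leaves three gaps: the factor $d$, the factor $\log T$, and the dependence of $\mathcal A'$ on $T$.

The usual doubling trick does not close the third gap. If $T$ is known, querying the first $T/\log T$ labels gives $O(\log T)$ mistakes. Repeating this on blocks of doubling length gives $O(\log^2T)$. Indeed, Hanneke and Yang left open whether one algorithm can have $O(\log T)$ mistakes and $o(T)$ queries, even with constants depending on the distribution and the target. The present work closes all three gaps, up to additive terms, and settles this question.

### 1.1 Definitions

Let $\mathcal H$ be a class of functions $\mathcal X\to\{-1,1\}$ with VC dimension $1\le d<\infty$. The instances $X_1,X_2,\ldots$ are iid from an unknown $\mathcal P$, and $Y_t=f^\star(X_t)$ for an unknown $f^\star\in\mathcal H$. In round $t$, an algorithm sees $X_t$, predicts $Y_t$, and decides whether to query $Y_t$. It may use the earlier instances, the labels it queried earlier, and independent coins. We make the customary assumption that all sets and selections below are measurable.

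We denote by $\mathcal M_T(\mathcal A;f^\star,\mathcal P)$ and $\mathcal Q_T(\mathcal A;f^\star,\mathcal P)$ the expected numbers of mistakes and queries in the first $T$ rounds. Their suprema over $(f^\star,\mathcal P)$ are $\mathcal M_T(\mathcal A)$ and $\mathcal Q_T(\mathcal A)$.

Let $\mathrm{er}(h)=\mathcal P(x:h(x)\ne f^\star(x))$. The *version space* of a sequence $S$ is $\mathcal H[S]=\{h\in\mathcal H:h=f^\star\text{ on }S\}$. For $V\subseteq\mathcal H$, the set $\mathrm{DIS}(V)$ consists of the points on which two members of $V$ disagree. Points $x_1,\dots,x_n$ form a *star set* if there are $h_0,\dots,h_n\in\mathcal H$ with $h_i(x_j)\ne h_0(x_j)$ exactly when $i=j$. The *star number* $\mathfrak s$ is the supremum of the sizes of star sets (Hanneke and Yang, 2015).

We write $[n]=\{1,\dots,n\}$ and $\log x=\max\{\ln x,1\}$. The symbol $\lesssim$ hides only numerical constants, while $c_{\mathcal H}$ denotes a finite constant depending only on $\mathcal H$. We use four known facts. In the last three, $S\sim\mathcal P^n$.

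- **(F1)** A class of VC dimension at most $k$ induces at most $(en/k)^k$ labelings of $n\ge k\geq 1$ points (Sauer, 1972).
- **(F2)** The one-inclusion graph predictor $\mathcal A_p$, trained on $S$ and its labels, has expected error at most $d/(n+1)$ (Haussler, Littlestone, and Warmuth, 1994).
- **(F3)** $\mathbb E\sup_{h\in\mathcal H[S]}\mathrm{er}(h)\to0$ as $n\to\infty$, uniformly in $(f^\star,\mathcal P)$ (Blumer, Ehrenfeucht, Haussler, and Warmuth, 1989).
- **(F4)** $\mathbb E\,\mathcal P(\mathrm{DIS}(\mathcal H[S]))\le\mathfrak s/(n+1)$ (Hanneke, 2016).

CAL queries exactly the points in the disagreement region of its current version space. It infers the other labels and predicts with $\mathcal A_p$. A member of $\mathbb{TM}(\mathrm{CAL})$ fixes a set $\mathcal I\subseteq\mathbb N$ and lets CAL query and learn only in the rounds of $\mathcal I$.

### 1.2 Related Work

**Online Selective Sampling.** The closest work is Hanneke and Yang (2021). For $\mathfrak s=\infty$ and a fixed horizon, their bounds place the optimal number of mistakes with $q$ queries between orders $T/q$ and $dT/q+d\log T$. We know of no later improvement of (1), and of no solution to their open problem. Other analyses treat more specific settings, such as disagreement-based learning under Tsybakov noise (Huang, Salgia, and Zhao, 2019) or linear classifiers with Gaussian data (Cui, Mignacco, and Mori, 2026).

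A general alternative is to run label-efficient prediction (Helmbold and Panizza, 1997) over a sequential cover. Even with the optimal covers of log-size $O(d\log T)$ due to Wu and Szpankowski (2026), the standard bound is of order $(T/q)\,d\log T$. This is $d\log^2T$ at $q=T/\log T$.

**Active Learning.** Balcan, Hanneke, and Vaughan (2010) and Hanneke (2012) proved that every VC class can be learned with $o(1/\varepsilon)$ queries, with distribution- and target-dependent constants. Hanneke, Karbasi, Moran, and Velegkas (2024) characterized the possible universal rates. As Hanneke and Yang (2021) point out, the $o(1/\varepsilon)$ results do not give logarithmic mistake bounds, because each unlabeled point consumed is also a point to be predicted. Our treatment of finite star number borrows two tools from this literature. One is the connection between specifying sets and star sets (Hanneke and Yang, 2015). The other is the emulation of a pool by rejection sampling (Sabato and Hess, 2018).

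**Prediction with Abstention.** Building on the shattering technique of Hanneke (2012), Goel, Hanneke, Moran, and Shetty (2023) designed predictors that abstain when both labels would leave a complex version space. Every mistake then shrinks a potential. For known $\mathcal P$, Blanchard, Edelman, Goel, Narayanan, and Yu (2026) sharpened this to $O(d\log(1+\beta))$ mistakes at abstention rate $O(1/\beta)$. The partial classifier in Section 3 is a sample-based version of their idea. Our contribution is to chain such classifiers across scales in order to allocate queries, and to charge their errors over the whole stream to one bounded potential.

### 1.3 Summary of Main Results

- For every VC class, one algorithm matches any family of horizon-tuned algorithms at all horizons. It loses only numerical factors and class-dependent additive terms (Theorem 1).
- When $\mathfrak s=\infty$, the optimal number of mistakes under a query budget $(q_t)$ is of order $\kappa\max_{t\le T}t/q_t$, up to the additive terms. Here $\kappa\le d$ is a combinatorial parameter of the class (Theorems 3 and 4).
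- The trivial modifications of CAL can make a factor $d\log T$ more mistakes than necessary (Proposition 6).
- The open problem has a positive answer, with $T/\log T$ queries, and this rate is optimal (Corollary 8 and Theorem 9).

## 2 Distribution-Free Analysis

### 2.1 One Algorithm for All Horizons

Call a pair of nonnegative nondecreasing sequences $(q_T),(m_T)$ *feasible* if for every $T$ there is an algorithm $\mathcal A_T$ with $\mathcal Q_T(\mathcal A_T)\le q_T$ and $\mathcal M_T(\mathcal A_T)\le m_T$. For example, $q_T=\mathcal Q_T(\mathcal A)$ and $m_T=\mathcal M_T(\mathcal A)$ form a feasible pair for any $\mathcal A$. This is the comparison made in (1). Our main result is the following.

**Theorem 1.** *For every $\mathcal H$ there is a constant $c_{\mathcal H}$ such that, for every feasible pair, a single algorithm $\mathcal A'$ satisfies, for all $T$,*

$$\mathcal M_T(\mathcal A')\lesssim m_T+c_{\mathcal H}\log T,\qquad \mathcal Q_T(\mathcal A')\le 16\,q_T+c_{\mathcal H}.$$

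*If $\mathfrak s=\infty$, the bounds improve to*

$$\mathcal M_T(\mathcal A')\lesssim m_T+d\log T,\qquad \mathcal Q_T(\mathcal A')\le q_T+c_{\mathcal H}.$$

The principal case is $\mathfrak s=\infty$, which includes intervals and halfspaces in the plane. There the theorem follows from matching upper and lower bounds, expressed through the following parameter.

**Definition 2.** A *$k$-fold star of width $w$* consists of points $x_{l,i}$, for $l\in[k]$ and $i\in[w]$, and classifiers $h_a\in\mathcal H$, for $a\in\{0,\dots,w\}^k$, such that

$$h_a(x_{l,i})\ne h_{(0,\dots,0)}(x_{l,i})\iff a_l=i.$$

The *star multiplicity* $\kappa$ is the largest $k$ for which $\mathcal H$ has $k$-fold stars of every width, or $0$ if there is no such $k$.

In words, the rows are $k$ star sets whose flips can be chosen independently. Such arrays are close relatives of the patterns defining dp-rank in model theory (Shelah, 2014). A $k$-fold star of width $1$ is a shattered set, so $\kappa\le d$. Also, $\kappa\ge1$ if and only if $\mathfrak s=\infty$. The subsets of size at most $d$ of an infinite set have $\kappa=d$, while Section 2.2 gives classes with $\kappa=1$ and arbitrarily large $d$.

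**Theorem 3.** *Let $(q_t)$ be positive and nondecreasing, and let $\mu_T=\max_{t\le T}t/q_t$.*

*(i) There is an algorithm $\mathcal A$ such that, for all $T$, $\mathcal Q_T(\mathcal A)\le q_T$ and $\mathcal M_T(\mathcal A)\lesssim d\mu_T+d\log T$.*

*(ii) If $\mathfrak s=\infty$, there is an algorithm $\mathcal A$ such that, for all $T$, $\mathcal Q_T(\mathcal A)\le q_T+c_{\mathcal H}$ and $\mathcal M_T(\mathcal A)\lesssim\kappa\mu_T+d\log T$.*

**Theorem 4.** *If $\mathcal H$ has a $k$-fold star of width $\lfloor4q/k\rfloor+1$, then every algorithm with $\mathcal Q_T(\mathcal A)\le q$ has*

$$\mathcal M_T(\mathcal A)\ge\frac{kT}{4k+16q}.$$

The case $k=1$ of Theorem 4 is the lower bound of Hanneke and Yang (2021), up to constants. Suppose $\mathfrak s=\infty$ and $q_1\ge\kappa$. Since $\mathcal M_T$ is nondecreasing in $T$, any algorithm that respects the budget at all times has $\mathcal M_T\ge\kappa\mu_T/20$. This matches Theorem 3(ii).

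The constant $c_{\mathcal H}$ can be large. Without any such constant, we still obtain (1) at all horizons simultaneously, and with no loss in queries as long as $q_T<\mathfrak s/4$.

**Corollary 5.** *For every feasible pair, a single algorithm $\mathcal A'$ satisfies $\mathcal M_T(\mathcal A')\lesssim d\,m_T+d\log T$ for all $T$. It has $\mathcal Q_T(\mathcal A')\le q_T$ when $q_T<\mathfrak s/4$, and $\mathcal Q_T(\mathcal A')\le q_T+\mathfrak s\ln(eT)\lesssim q_T\log T$ otherwise.*

The proofs of the results in this section are in Appendix A.

### 2.2 An Example: The Trivial Modifications of CAL Do Not Suffice

The next result shows that these improvements require a new family of algorithms.

**Proposition 6.** *For every $d\ge2$ there is a class with VC dimension $d$ and $\kappa=1$ such that every $\mathcal A'\in\mathbb{TM}(\mathrm{CAL})$ satisfies*

$$\mathcal M_T(\mathcal A')\ge\sum_{t=1}^T\frac{d-1}{4\mathcal Q_t(\mathcal A')+8(d-1)}.$$

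For instance, take $q_t=\max\{3,t/\log^2t\}$. For large $T$, Theorem 3(ii) gives $\lesssim\log^2T$ mistakes on this class. A trivial modification obeying the same query bound makes $\gtrsim d\log^3T$ mistakes. Likewise, every trivial modification with $o(T)$ queries makes $\omega(\log T)$ mistakes.

## 3 A General Horizon-Free Algorithm

We now describe the algorithm behind Theorem 3. By Theorem 4, a learner with $b$ labels can be forced to have error of order $\kappa/b$ at any one chosen time. The algorithm ensures that a fixed pair $(f^\star,\mathcal P)$ cannot force this repeatedly.

For $V\subseteq\mathcal H$ and a finite sequence $S$ of instances, let $N_V(S)$ be the number of labelings of $S$ induced by $V$. It is $0$ when $V$ is empty, and $1$ when $V$ is nonempty and $S$ is empty. Let $V_{x,y}=\{h\in V:h(x)=y\}$. Define a partial classifier, with $\bot$ denoting abstention, by

$$g_{V,S}(x)=\begin{cases}+1&\text{if }N_{V_{x,-1}}(S)\le\frac23N_V(S),\\-1&\text{otherwise, if }N_{V_{x,+1}}(S)\le\frac23N_V(S),\\ \bot&\text{otherwise.}\end{cases}$$

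The following subroutine chains these classifiers. Each one handles the region on which its predecessors abstain. The parameters are integers with $1\le k\le d\le b\le n/8$.

> **Subroutine: Refine$_k(V,b,n)$**
>
> 0. Let $J\ge0$ be the largest integer with $b2^J\le n/8$ and $k4^J\le n/8$. Set $R_0=\mathcal X$ and $W_0=V$.
> 1. For $j=1,\dots,J$, perform Steps 2–4.
> 2. Read $b2^j$ points and query those in $R_{j-1}$. Let $W_j^i$ be the set of members of $W_{j-1}$ consistent with the labels queried among the first $i$ of these points. Set $W_j=W_j^{b2^j}$.
> 3. Read a sequence $S$ of $k4^j$ further points, without querying.
> 4. Draw $\alpha\in\{0,\dots,b2^j-1\}$ and $\beta\in\{0,\dots,k4^j-1\}$ uniformly and independently. Set $g_j=g_{W_j^\alpha,S_{1:\beta}}$ and $R_j=\{x\in R_{j-1}:g_j(x)=\bot\}$.
> 5. Read $b2^{J+1}$ points and query those in $R_J$. Let $g_{J+1}$ be $\mathcal A_p$ trained on these queried points.
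> 6. Return $V'=W_J$ and $\hat h$, where $\hat h(x)=g_j(x)$ for the first $j$ with $g_j(x)\ne\bot$.

The analysis uses the expected entropy $\Phi_i(V)=\mathbb E_{S\sim\mathcal P^i}\ln N_V(S)$ and the quantities

$$\Psi_j(V)=\frac1{k4^j}\sum_{i=0}^{k4^j-1}\Phi_i(V),\qquad \Gamma(V)=\sum_{j\ge1}2^{-j}\Psi_j(V),\qquad D(V)=\sum_{j\ge1}2^{-j}\Phi_{k4^j}(V).$$

The algorithm never evaluates them. They are all monotone in $V$, and for nonempty $V$, (F1) gives

$$0\le\Gamma(V)\le D(V)\le d\sum_{j\ge1}2^{-j}(1+j\ln4)\le4d. \tag{2}$$

**Lemma 7.** *Suppose $f^\star\in V$. Then* Refine$_k(V,b,n)$ *reads at most $n$ points and makes at most $b(2+8D(V)/k)$ queries in expectation. Its output satisfies $f^\star\in V'\subseteq V$ and*

$$\mathbb E\,\mathrm{er}(\hat h)\le\frac{3\,(\Gamma(V)-\mathbb E\,\Gamma(V'))}{b}+\frac{dk}{b^2}+\frac{8d}{n}.$$

The last term is of the order of the supervised error bound for all $n$ points. The numerator of the first term telescopes when $V'$ is passed to the next call. The main algorithm calls Refine as the budget doubles.

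> **Algorithm: Cascade$((q_t),k,b_0,n_0)$**
>
> 0. Let $u=8\lceil d/k\rceil$, $b_i=2^ib_0$ for $i\ge-1$, and $\tau_{-1}=ub_0/2$. For $i\ge0$, let $\tau_i=\min\{t\ge2\tau_{i-1}:q_t\ge84b_i\}$, with $\min\emptyset=\infty$.
> 1. Query the first $n_0$ labels and set $V_0=\mathcal H[X_{1:n_0}]$. In each round $t\le2\tau_0$, predict with $\mathcal A_p$ trained on the first $\min\{t-1,n_0\}$ examples.
> 2. For $i=0,1,\ldots$ with $\tau_i<\infty$, perform Steps 3–4.
> 3. Run Refine$_k(V_i,b_i,\tau_i)$ on rounds $\tau_i+1,\dots,2\tau_i$. Call its output $(V_{i+1},\hat h_i)$.
> 4. Use $\hat h_i$ for the predictions in rounds $2\tau_i+1,\dots,2\tau_{i+1}$.

Theorem 3(i) uses $k=b_0=d$ and $n_0=0$. Theorem 3(ii) uses $k=\kappa$ and a warm-up whose length depends only on $\mathcal H$. After the warm-up, the expected potential is of order $\kappa$ rather than $d$.

## 4 Target-Dependent Analysis: The Open Problem

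Hanneke and Yang (2021, Section 5) asked whether every VC class admits an algorithm with $\mathcal M_T(\mathcal A;f^\star,\mathcal P)=O(\log T)$ and $\mathcal Q_T(\mathcal A;f^\star,\mathcal P)=o(T)$ for all $(f^\star,\mathcal P)$. Taking $q_t=t/\log t$ in Theorem 3(i) gives $\mu_T=\log T$. This answers the question with bounds that are uniform in $(f^\star,\mathcal P)$.

**Corollary 8.** *For every $\mathcal H$ there is an algorithm $\mathcal A$ with $\mathcal M_T(\mathcal A)\lesssim d\log T$ and $\mathcal Q_T(\mathcal A)\le T/\log T$ for all $T$.*

Theorem 4 shows that this query rate is optimal among uniform bounds when $\mathfrak s=\infty$. Its hard distribution changes with $T$, however, whereas the open problem allows constants that depend on $(f^\star,\mathcal P)$. The next theorem, proved in Appendix B, shows that this freedom does not help in general.

**Theorem 9.** *There is a class of VC dimension $2$ for which no algorithm has both $\mathcal M_T(\mathcal A;f^\star,\mathcal P)=O(\log T)$ and $\mathcal Q_T(\mathcal A;f^\star,\mathcal P)=o(T/\log T)$ for every $\mathcal P$ and every $f^\star\in\mathcal H$.*

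## 5 Conclusions

The distribution-free trade-off between mistakes and queries can be attained at all horizons by one algorithm, up to numerical factors and additive terms. Logarithmically many mistakes are always possible with $T/\log T$ queries, and in general this order is necessary.

Some limitations remain. We have not optimized $c_{\mathcal H}$, and we make no claim of computational efficiency. When $\mathfrak s<\infty$, the algorithm of Theorem 1 contains a fixed finite-horizon subroutine that is chosen nonconstructively from the class. A combinatorial formula for the optimal curve in that case would be of interest.

## References

M.-F. Balcan, S. Hanneke, and J. Wortman Vaughan. The true sample complexity of active learning. *Machine Learning*, 80:111–139, 2010.

M. Blanchard, E. Edelman, S. Goel, S. Narayanan, and J. Yu. Tight mistake–abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579, 2026.

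A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 15(2):201–221, 1994.

H. Cui, F. Mignacco, and F. Mori. Towards optimal selection schedules for online active learning. arXiv:2610.23477, 2026.

P. Erdős. On extremal problems of graphs and generalized graphs. *Israel Journal of Mathematics*, 2:183–190, 1964.

S. Goel, S. Hanneke, S. Moran, and A. Shetty. Adversarial resilience in sequential prediction via abstention. In *NeurIPS*, 2023.

S. Hanneke. Activized learning: Transforming passive to active with improved label complexity. *JMLR*, 13:1469–1587, 2012.

S. Hanneke. Refined error bounds for several learning algorithms. *JMLR*, 17(135):1–55, 2016.

S. Hanneke, A. Karbasi, S. Moran, and G. Velegkas. Universal rates for active learning. In *NeurIPS*, 2024.

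S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 16:3487–3602, 2015.

S. Hanneke and L. Yang. Toward a general theory of online selective sampling: Trading off mistakes and queries. In *AISTATS*, PMLR 130:3997–4005, 2021.

D. Haussler, N. Littlestone, and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115:248–292, 1994.

D. Helmbold and S. Panizza. Some label efficient learning results. In *COLT*, 1997.

B. Huang, S. Salgia, and Q. Zhao. Disagreement-based active learning in online settings. arXiv:1904.09056, 2019.

S. Sabato and T. Hess. Interactive algorithms: Pool, stream and precognitive stream. *JMLR*, 18(229):1–39, 2018.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory A*, 13:145–147, 1972.

S. Shelah. Strongly dependent theories. *Israel Journal of Mathematics*, 204:1–83, 2014.

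C. Wu and W. Szpankowski. Tight stochastic sequential covers for general VC classes with unknown i.i.d. features. arXiv:2611.00788, 2026.

## A Proofs for the Distribution-Free Analysis

### A.1 The Upper Bound

*Proof of Lemma 7.* All updates use true labels, so every version space in the subroutine contains $f^\star$ and lies between $V'$ and $V$. The number of points read is at most $b2^{J+2}+\frac43k4^J\le n/2+n/6$.

For nonempty $W$, the definition of $g_{W,S}$ and the identity $N_W(S,x)=N_{W_{x,+1}}(S)+N_{W_{x,-1}}(S)$ give

$$g_{W,S}(x)=\bot\ \Longrightarrow\ N_W(S,x)\ge\tfrac43N_W(S), \tag{3}$$

$$g_{W,S}(x)=-f^\star(x)\ \Longrightarrow\ N_{W_{x,f^\star(x)}}(S)\le\tfrac23N_W(S). \tag{4}$$

**Claim 1.** For $j\in[J]$, we have $\mathbb E\,\mathcal P(R_j)\le4\Phi_{k4^j}(V)/(k4^j)$.

*Proof.* Condition on $W=W_j^\alpha$, which is independent of the pair $(S,\beta)$ drawn in stage $j$. The count $N_W(S_{1:i})$ is nondecreasing in $i$, and $S_{i+1}$ is independent of $S_{1:i}$. So for $i<k4^j$, (3) gives

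$$\mathbb E\,\mathcal P(x:g_{W,S_{1:i}}(x)=\bot)=\mathbb P\big(g_{W,S_{1:i}}(S_{i+1})=\bot\big)\le\frac{\Phi_{i+1}(W)-\Phi_i(W)}{\ln(4/3)}.$$

Average over $i$, and use $\Phi_0(W)=0$, $W\subseteq V$ and $1/\ln(4/3)\le4$.

**Claim 2.** For $j\in[J]$,

$$\mathbb E\,\mathcal P(x\in R_{j-1}:g_j(x)=-f^\star(x))\le\frac{3\,(\Psi_j(V)-\mathbb E\,\Psi_j(V'))}{b2^j}.$$

*Proof.* Condition on everything before stage $j$, and on $S'=S_{1:\beta}$. The points $Z_1,\dots,Z_{b2^j}$ of Step 2 remain iid, and $Z_{i+1}$ is independent of $W_j^i$. If $Z_{i+1}$ lies in $R_{j-1}$, it is queried. The count $N_{W_j^i}(S')$ is nonincreasing in $i$, so (4) gives

$$\mathbb E\,\mathcal P\big(x\in R_{j-1}:g_{W_j^i,S'}(x)=-f^\star(x)\big)\le\frac{\mathbb E\big[\ln N_{W_j^i}(S')-\ln N_{W_j^{i+1}}(S')\big]}{\ln(3/2)}.$$

Average over $i<b2^j$, so that the right side telescopes. Then average over $S'$, which is independent of $(W_{j-1},W_j)$. Since $1/\ln(3/2)\le3$, the result is at most

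$$\frac{3\,\mathbb E[\Psi_j(W_{j-1})-\Psi_j(W_j)]}{b2^j}.$$

The claim follows from $V'\subseteq W_j\subseteq W_{j-1}\subseteq V$.

**Claim 3.** $\mathbb E\,\mathcal P(x\in R_J:g_{J+1}(x)\ne f^\star(x))\le8d/n+dk/b^2$.

*Proof.* Let $\ell=b2^{J+1}$. Condition on $R_J$, and assume $p=\mathcal P(R_J)>0$, since otherwise the error on $R_J$ is zero. Step 5 yields $B\sim\mathrm{Binomial}(\ell,p)$ examples, which are conditionally iid from $\mathcal P(\cdot\mid R_J)$. By (F2), the expected error on $R_J$ is at most $p\,\mathbb E[d/(B+1)]\le d/\ell$.

By maximality of $J$, either $\ell>n/8$ or $k4^{J+1}>n/8$. In the second case, $1/\ell<\sqrt{(8/n)(k/b^2)}$. In both cases $1/\ell\le8/n+k/b^2$, which proves the claim.

Summing Claim 2 over $j$ and adding Claim 3 gives the error bound, because the terms of $\Gamma(V)-\Gamma(V')$ with $j>J$ are nonnegative. By Claim 1, the expected number of queries is

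$$\sum_{j=0}^{J}b2^{j+1}\,\mathbb E\,\mathcal P(R_j)\le2b+\frac{8b}{k}\sum_{j=1}^J2^{-j}\Phi_{k4^j}(V)\le b\Big(2+\frac{8D(V)}k\Big).\qquad\square$$

The next lemma justifies the warm-up.

**Lemma 10.** *Suppose $\kappa\ge1$, and define $D$ with $k=\kappa$. For all $n_0$ above a threshold depending only on $\mathcal H$, and for all $(f^\star,\mathcal P)$, we have $\mathbb E\,D(\mathcal H[X_{1:n_0}])\le5\kappa$.*

*Proof.* Let $r=\kappa+1$, and fix $w$ such that $\mathcal H$ has no $r$-fold star of width $w$. Condition on $V=\mathcal H[X_{1:n_0}]$. Let $\eta=\sup_{h\in V}\mathrm{er}(h)$. Let $F\subseteq\mathcal X^r$ be the set of tuples on which $V$ realizes all $2^r$ labelings, and let $\rho=\mathcal P^r(F)$.

Draw an array $(x_{l,i})_{l\in[r],i\in[w]}$ iid from $\mathcal P$. Each $a\in[w]^r$ defines a transversal $(x_{1,a_1},\dots,x_{r,a_r})$. For any measurable $F\subseteq\mathcal X^r$,

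$$\mathbb P(\text{all transversals lie in }F)\ge\mathcal P^r(F)^{w^r}. \tag{5}$$

This is the counting argument of Erdős (1964). It is immediate for $r=1$. For larger $r$, condition on the first $r-1$ rows. Let $\phi$ be the probability that a fresh point completes all their transversals to members of $F$. The left side of (5) equals $\mathbb E\phi^w\ge(\mathbb E\phi)^w$. Writing $F_x$ for the section of $F$ at last coordinate $x$, induction and Jensen's inequality give

$$\mathbb E\phi\ge\mathbb E_x\big[\mathcal P^{r-1}(F_x)^{w^{r-1}}\big]\ge\mathcal P^r(F)^{w^{r-1}},$$

and (5) follows.

For $a\in[w]^r$ and $B\subseteq[r]$, say that $(a,B)$ *fails* if the transversal $a$ lies in $F$, but no $h\in V$ differs from $f^\star$ on exactly the entries $\{(l,a_l):l\in B\}$ of the array. Given the points of a transversal in $F$, we can fix $h\in V$ with the required labels on those points. The remaining entries are independent, and $h$ differs from $f^\star$ on each with probability at most $\eta$. Thus $(a,B)$ fails with probability at most $rw\eta$.

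If all transversals were in $F$ and no pair failed, the array would be an $r$-fold star of width $w$ centered at $f^\star$. There is no such star, so (5) yields

$$\rho^{w^r}\le(2w)^r\,rw\,\eta.$$

By Jensen's inequality and (F3), $\mathbb E\rho\to0$ as $n_0\to\infty$, uniformly in $(f^\star,\mathcal P)$.

The probability that $V$ shatters some $r$ of $\kappa4^j$ iid points is at most $(\kappa4^j)^r\rho$. Apply (F1) with dimension $\kappa$ when this does not happen, and with dimension $d$ when it does. This gives

$$\mathbb E\,D(V)\le4\kappa+d\sum_{j\ge1}2^{-j}(1+j\ln4)\min\{1,(\kappa4^j)^r\,\mathbb E\rho\}.$$

By dominated convergence, the second term is at most $1$ once $\mathbb E\rho$ is small enough. $\square$

*Proof of Theorem 3.* For (i), run Cascade with $k=b_0=d$ and $n_0=0$.

For (ii), take $k=\kappa$, and choose an integer $b_0\ge d$ so large that Lemma 10 applies to $n_0=ub_0$. Run Cascade with the budget $q_t+84b_0$, so that $\tau_0=n_0$. Enlarging the budget only decreases $\mu_T$. In case (ii), we let $q_t$ and $\mu_T$ refer to the enlarged budget from now on.

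In both cases $\mathbb E\,D(V_0)\le5k$, by (2) or Lemma 10. We also have $\tau_i\ge ub_i\ge8b_i$. The calls to Refine use disjoint rounds that follow the warm-up. Hence Lemma 7 applies to each call, conditionally on the past.

*Queries.* Since $V_i\subseteq V_0$, call $i$ makes at most $42b_i$ queries in expectation. If $i$ is the last call begun by round $T$, then the expected total is at most

$$n_0+84b_i\le n_0+q_{\tau_i}\le n_0+q_T.$$

If no call has begun, the total is at most $n_0$. This proves both query bounds, with $c_{\mathcal H}=n_0+84b_0$ in (ii).

*The schedule.* Fix $T$ and define

$$\sigma_i=\min\{\tau_i,T\},\qquad v_i=\sigma_i/b_i,\qquad U=\max\{u,168\mu_T\}.$$

We claim that $v_i\le U$ for all $i\ge-1$. For $i=-1$ we have $v_{-1}\le u$. Let $i\ge0$. If $\sigma_i\le2\tau_{i-1}$, then $\sigma_i\le2\sigma_{i-1}$, so $v_i\le v_{i-1}$. Otherwise, $t=\sigma_i-1$ satisfies $2\tau_{i-1}\le t<\tau_i$, which forces $q_t<84b_i$. Then $\sigma_i\le2t\le2\mu_Tq_t\le168\mu_Tb_i$. The claim follows by induction.

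Since $kU\le16d+168k\mu_T$, it suffices to show that the expected number of mistakes is $\lesssim kU+d\log T$.

*Mistakes up to round $2\tau_0$.* In (i), there are at most $2\sigma_0\le2kU$ such rounds among the first $T$. In (ii), we have $2\tau_0=2n_0$, and (F2) bounds the expected mistakes by $d\ln(eT)+d$.

*Later mistakes.* Suppose $T>2\tau_0$, and let $i^*$ be the largest index with $2\tau_{i^*}<T$. Then $i^*+1\lesssim\log T$. Put $\Delta_i=\mathbb E\,\Gamma(V_i)-\mathbb E\,\Gamma(V_{i+1})\ge0$. For $0\le i\le i^*$, the classifier $\hat h_i$ is used on at most $2\sigma_{i+1}=4b_iv_{i+1}$ fresh points, and $\tau_i=b_iv_i$. By Lemma 7, the expected number of these mistakes is at most

$$\sum_{i=0}^{i^*}4v_{i+1}\Big(3\Delta_i+\frac{dk}{b_i}\Big)+32\sum_{i=0}^{i^*}d\,\frac{v_{i+1}}{v_i}.$$

We have $\sum_i\Delta_i\le\mathbb E\,\Gamma(V_0)\le5k$ and $\sum_{i\geq 0}dk/b_i\le2k$. So the first sum is at most $68kU$.

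For the second sum, note that $\sigma_{i+1}\ge2\tau_i$ for $i\le i^*$. Hence $v_{i+1}\ge v_i\ge u\ge d/k$, and

$$d\,\frac{v_{i+1}}{v_i}=d+\frac d{v_i}(v_{i+1}-v_i)\le d+k(v_{i+1}-v_i).$$

These terms sum to at most $d(i^*+1)+kU$, which completes the proof. $\square$

### A.2 The Lower Bounds

**Lemma 11.** *Let $A_1,\dots,A_N$ be disjoint sets of $\mathcal P$-mass $p$ each, with union $A$. Let $h_0,\dots,h_N\in\mathcal H$ be such that, for $i\in[N]$, $h_i$ differs from $h_0$ exactly on $A_i$, up to $\mathcal P$-null sets. Consider the first $T$ rounds of any algorithm. Let $M^i$ be its expected number of mistakes on points of $A$ under target $h_i$. Let $Q^0$ be its expected number of queries on points of $A$ under target $h_0$. Then*

$$\sum_{i=0}^NM^i\ge pT(N-Q^0).$$

*Proof.* Use the same instances and coins for all targets. Let $E_{t,i}$ be the event that the run with target $h_0$ queries no point of $A_i$ before round $t$. This event is independent of $X_t$, and $\sum_{i=1}^N\mathbb P(E_{t,i})\ge N-Q^0$. On $E_{t,i}$, the runs with targets $h_0$ and $h_i$ almost surely make the same prediction in round $t$. If also $X_t\in A_i$, one of them errs. Summing over $t$ and $i$ gives the result, since the sets $A_i$ are disjoint. $\square$

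*Proof of Theorem 4.* Let $w=\lfloor4q/k\rfloor+1$. Let $\mathcal P$ be uniform on the $kw$ points of the star, and put $p=1/(kw)$. Choose the target $h_a$ at random, with independent coordinates: $a_l=0$ with probability $1/2$, and otherwise $a_l$ is uniform on $[w]$.

Let $Q^{(l)}$ be the expected number of queries in row $l$, conditional on $a_l=0$. Then $\sum_lQ^{(l)}\le2q$. Apply Lemma 11 to row $l$, conditionally on the other coordinates of $a$. Each value of $a_l$ has probability at least $1/(2w)$, so the expected number of mistakes in row $l$ is at least $\frac{pT}2(1-Q^{(l)}/w)$. Summing over $l$ gives

$$\mathcal M_T(\mathcal A)\ge\frac{pT}2\Big(k-\frac{2q}w\Big)\ge\frac{T}{4w}\ge\frac{kT}{4k+16q}.\qquad\square$$

*Proof of Proposition 6.* Let $\mathcal X$ consist of $d$ copies of $[0,1]$, numbered $0,\dots,d-1$. A member of $\mathcal H$ is positive on at most one point of copy $0$, and is an arbitrary threshold on each other copy. This is a product of $d$ classes of VC dimension one, so its VC dimension is $d$.

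Copy $0$ shows that $\kappa\ge1$. A star set contains at most two points of each threshold copy. So in a $2$-fold star of width $2d$, each row would have at least two points in copy $0$, and the center would label one of them negative. Flipping such a point in each row would give two positive points in copy $0$, which is impossible. Thus $\kappa=1$.

Let $\mathcal P$ give mass $1/2$ to copy $0$ and mass $1/(2(d-1))$ to each other copy, uniformly within each copy. Let the target be negative on copy $0$, with independent uniform thresholds elsewhere. Let $\mathcal I$ be the index set of $\mathcal A'$. Almost surely, CAL queries every point of copy $0$ that it processes. Hence $|\mathcal I\cap[t]|\le2\mathcal Q_t(\mathcal A')$.

Suppose $X_t$ falls in a threshold copy that contains $N$ earlier points with indices in $\mathcal I$. These $N+1$ points cut the copy into $N+2$ gaps. Let $G$ and $G'$ be the lengths of the two gaps adjacent to $X_t$. Thresholds in these two gaps agree on the $N$ earlier points and disagree on $X_t$. So, averaged over the threshold, a mistake has probability at least $\min\{G,G'\}$.

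Given $N$, the mean of this minimum is $\int_0^{1/2}(1-2x)^{N+1}\,dx=1/(2(N+2))$. Also $\mathbb EN\le\mathcal Q_t(\mathcal A')/(d-1)$. The point $X_t$ falls in a threshold copy with probability $1/2$. By Jensen's inequality, a mistake in round $t$ has probability at least

$$\frac14\Big(\frac{\mathcal Q_t(\mathcal A')}{d-1}+2\Big)^{-1}.$$

Summing over $t$ completes the proof. $\square$

### A.3 Finite Star Number

Suppose $\mathfrak s<\infty$, and let $\varepsilon_0=(9\mathfrak s)^{-2}$. Call $(\mathcal B,L,\varepsilon)$ *admissible* if $0<\varepsilon\le\varepsilon_0$ and $\mathcal B$ is an algorithm with $\mathcal M_L(\mathcal B)\le\varepsilon L$. Its *cost* is $\gamma=\mathcal Q_L(\mathcal B)+\mathfrak s$. Admissible triples exist by (F2). Define

$$\lambda=\inf\frac{\gamma}{\ln(1/\varepsilon)},$$

where the infimum is over admissible triples. We first turn an admissible triple into a procedure that shrinks the disagreement region.

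**Lemma 12.** *For every admissible triple there are a procedure* Shrink *and a constant $K<\infty$ with the following properties for all $(f^\star,\mathcal P)$. In expectation,* Shrink *reads at most $K$ points of the stream and makes at most $\gamma$ queries. The version space $W$ of its queried points satisfies $\mathbb E\,\mathcal P(\mathrm{DIS}(W))\le\varepsilon^{1/4}$.*

*Proof.* Run $\mathcal B$ for a uniformly random number of rounds in $\{0,\dots,L-1\}$. Let $\hat h$ be the rule it would use for its next prediction, with its coins fixed. Then $\mathbb E\,\mathrm{er}(\hat h)\le\varepsilon$.

Let $N=\lceil\sqrt{\mathfrak s/\varepsilon}\rceil\ge\mathfrak s$. Given $\hat h$, we define a rule that selects an ordered list of $\mathfrak s$ distinct positions from a pool $S$ of $N$ points. The rule first permutes the pool at random, so that it is symmetric. If no member of $\mathcal H$ agrees with $\hat h$ on $S$, it selects arbitrary positions.

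Otherwise, it takes an inclusion-minimal set of positions such that every $h\in\mathcal H$ agreeing with $\hat h$ there agrees with $\hat h$ on all of $S$. By minimality, for each of these positions some $h\in\mathcal H$ differs from $\hat h$ at that position and at none of the others. The corresponding points therefore form a star set, so there are at most $\mathfrak s$ of them. The rule pads the list to length $\mathfrak s$.

Let $Z=(Z_1,\dots,Z_{\mathfrak s})$ be the selected points when $S\sim\mathcal P^N$. If $\hat h=f^\star$ on $S$, then $\mathcal H[Z]=\mathcal H[S]$. By (F4),

$$\mathbb E\,\mathcal P(\mathrm{DIS}(\mathcal H[Z]))\le N\varepsilon+\frac{\mathfrak s}{N+1}\le3\sqrt{\mathfrak s\varepsilon}\le\varepsilon^{1/4}.$$

It remains to query $\mathfrak s$ stream points whose joint law, given $\hat h$, is that of $Z$. We use rejection sampling as in Sabato and Hess (2018). Suppose $z_1,\dots,z_{i-1}$ have been accepted. A trial reads $N-i$ auxiliary points and then one more point $x$. It applies the rule to the pool formed by $z_1,\dots,z_{i-1},x$ and the auxiliary points. It accepts and queries $x$ if the first $i$ selected positions are those of $z_1,\dots,z_{i-1},x$, in this order.

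Let $a_i(z_{1:i-1},x)$ be the acceptance probability given these $i$ points, and let $a_0=1$. By symmetry, $Z_{1:i}$ has density $N(N-1)\cdots(N-i+1)\,a_i$ with respect to $\mathcal P^i$. Hence the accepted point has the conditional law of $Z_i$ given $Z_{1:i-1}=z_{1:i-1}$.

Integrating out $x$ shows that a trial succeeds with probability $a_{i-1}(z_{1:i-1})/(N-i+1)$. Integrating the reciprocal against the density of $Z_{1:i-1}$ bounds the expected number of trials by $N^i$. So $K=L+\mathfrak sN^{\mathfrak s+1}$ suffices. $\square$

**Lemma 13.** *If $\mathfrak s<\infty$ and $\mathcal H$ is infinite, then $\lambda>0$.*

*Proof.* Take any admissible triple, and let $n=\lfloor\varepsilon^{-1/4}/2\rfloor\ge1$. Choose $n$ distinct members of $\mathcal H$. They can be separated by a nonempty set of at most $n$ points, obtained by repeatedly adding a point that separates a pair not yet separated. Let $\mathcal P$ be uniform on this set.

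Run Shrink with any of these $n$ targets. By Markov's inequality, $\mathcal P(\mathrm{DIS}(W))\ge1/n$ has probability at most $1/2$, and making more than $4\gamma$ queries has probability at most $1/4$. So with probability at least $1/4$, it stops after at most $4\gamma$ queries with only one of the $n$ classifiers left in $W$.

For fixed instances and coins, at most $2^{4\gamma}$ terminal answer strings have length at most $4\gamma$. Each identifies at most one target, so $n/4\le16^\gamma$. Since $\gamma\ge1$, we get $\varepsilon^{-1/4}\le4n\le16^{2\gamma}$. Hence $\lambda\ge1/(8\ln16)$. $\square$

### A.4 The Main Theorem

*Proof of Theorem 1.* We distinguish three cases.

**Case 1: $\mathfrak s=\infty$.** By Theorem 4, feasibility implies

$$\frac{\kappa t}{q_t+\kappa}\le16m_t\le16m_T\qquad\text{for all }t\le T.$$

Apply Theorem 3(ii) with the budget $q_t+\kappa$, and absorb $\kappa$ into $c_{\mathcal H}$.

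**Case 2: $\mathcal H$ is finite.** Predict with any member of the version space, and query every point of its disagreement region. Each query eliminates a classifier, and mistakes occur only on queried points. Both counts are at most $|\mathcal H|$.

**Case 3: $\mathfrak s<\infty$ and $\mathcal H$ is infinite.** By Lemma 13, we can fix an admissible triple with $\gamma\le2\lambda\ln(1/\varepsilon)$. This triple and its constant $K$ depend only on $\mathcal H$. Put

$$\delta=\varepsilon^{1/4}\le\tfrac13,\qquad I_t=8+\lceil16(q_t+\mathfrak s)/\gamma\rceil.$$

Then

$$\delta^{I_t/2}\le\varepsilon_0\,e^{-(q_t+\mathfrak s)/\lambda}\le\frac{m_t}t. \tag{6}$$

The first inequality follows from the choice of the triple. The second is immediate if $m_t/t\ge\varepsilon_0$. Otherwise, $(\mathcal A_t,t,\varepsilon')$ is admissible for every $\varepsilon'\in(m_t/t,\varepsilon_0]$, and the definition of $\lambda$ gives $e^{-(q_t+\mathfrak s)/\lambda}\le\varepsilon'$.

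The algorithm proceeds in phases $i=1,2,\ldots$. Let $V_0=\mathcal H$, let $V_i$ be the version space of all points queried through phase $i$, and let $R_i=\mathrm{DIS}(V_i)$. Phase $i$ starts in the first round $t$ such that phase $i-1$ has ended and $i\le I_t$. It runs Shrink on the subsequence of points falling in $R_{i-1}$. Between phases, the algorithm makes no queries. It always predicts with a member of the version space of the last completed phase, or of $V_0$ initially.

Conditionally on the past, phase $i$ sees iid points from $\mathcal P(\cdot\mid R_{i-1})$. Since $R_i\subseteq R_{i-1}$, Lemma 12 and induction give $\mathbb E\,\mathcal P(R_i)\le\delta^i$ for all $i\le I_T$. If some $R_{i-1}$ has mass zero, there are almost surely no further mistakes or queries, and we define the later regions to equal $R_{i-1}$.

At most $I_T$ phases start by round $T$. The expected number of queries is therefore at most

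$$\gamma I_T\le16q_T+16\mathfrak s+9\gamma.$$

During phase $i$, mistakes occur only on points of $R_{i-1}$, all of which are read by Shrink. So the expected number of mistakes during phases, up to round $T$, is at most

$$\sum_{i\ge1}\min\{K,T\delta^{i-1}\}\lesssim K\log T.$$

If round $t$ lies outside all phases, then exactly $I_t$ phases are complete. The probability that this happens and round $t$ is a mistake is at most $\delta^{I_t}$. For each value $i$ taken by $I_1,\dots,I_T$, let $t_i$ be the last $t\le T$ with $I_t=i$. By (6),

$$\sum_{t\le T}\delta^{I_t}\le\sum_it_i\delta^i\le m_T\sum_{i\ge8}\delta^{i/2}\le m_T.$$

Adding the two contributions completes the proof. $\square$

*Proof of Corollary 5.* While $q_t<\mathfrak s/4$, run the algorithm of Theorem 3(i) with budget $\max\{q_t,1\}$. It makes no query until this budget reaches $84d$, so it also respects the budget $q_t$. For these $t$, Theorem 4 with $k=1$ gives $t/\max\{q_t,1\}\le20m_t$. Thus this part contributes $\lesssim d\,m_T+d\log T$ mistakes by round $T$.

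From the first round with $q_t\ge\mathfrak s/4$, if there is one, run a fresh copy of CAL. By (F2) and (F4), this adds at most $d\ln(eT)$ mistakes and $\mathfrak s\ln(eT)$ queries in expectation. $\square$

## B Proof for the Target-Dependent Analysis

*Proof of Theorem 9.* We nest infinitely many interval problems, in the spirit of the recursive constructions of Balcan, Hanneke, and Vaughan (2010).

*The class.* Let $\mathcal J$ be the set of nonempty intervals $[a,b)\subseteq[0,1)$ with rational endpoints. The space $\mathcal X$ contains one copy of $[0,1)$ for each finite sequence $\sigma$ of members of $\mathcal J$, including the empty sequence. It also contains one extra point $x_\circ$.

Each finite or infinite sequence $z=(J_1,J_2,\dots)$ from $\mathcal J$ defines a classifier $h_z$. For each term $J_i$, it is positive on the interval $J_i$ of copy $(J_1,\dots,J_{i-1})$. It is negative everywhere else. Let $\mathcal H$ be the set of all $h_z$.

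Suppose $\sigma\ne\sigma'$ and $\sigma$ is no longer than $\sigma'$. A positive label in copy $\sigma'$ forces $z$ to extend $\sigma'$, which determines all labels in copy $\sigma$. Hence a shattered set lies within one copy, and the VC dimension is $2$.

*The construction.* Suppose $\mathcal A$ has both stated properties. We define sequences $\sigma_i$, weights $w_i$ and increasing times $T_i$, starting from the empty sequence $\sigma_0$ and $w_0=1/2$.

At step $i$, let $\mathcal P_i$ spread mass $w_l$ uniformly over copy $\sigma_l$ for each $l\le i$, and put the remaining mass on $x_\circ$. Write $\bar M_T$ and $\bar Q_T$ for the expected mistakes and queries of $\mathcal A$ under $(h_{\sigma_i},\mathcal P_i)$, and let $N_T=\lfloor2\bar Q_T\rfloor+1$. By assumption, $\bar M_T=o(T)$ and $N_T=o(T/\log T)$. So we can choose $T_i$, larger than the earlier times, with

$$\bar M_{T_i}\le\frac{w_iT_i}4\qquad\text{and}\qquad\frac{w_iT_i}{4N_{T_i}}\ge i\log T_i.$$

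Split copy $\sigma_i$ into $N=N_{T_i}$ equal intervals. For each such interval $J$, the classifier $h_{(\sigma_i,J)}$ differs from $h_{\sigma_i}$ exactly on that interval. Lemma 11, with $p=w_i/N$ and $Q^0\le N/2$, gives $\sum_{j=0}^NM^j\ge w_iT_i/2$. Since $M^0\le w_iT_i/4$, some $J$ satisfies

$$\mathcal M_{T_i}(\mathcal A;h_{(\sigma_i,J)},\mathcal P_i)\ge\frac{w_iT_i}{4N}\ge i\log T_i.$$

Set $\sigma_{i+1}=(\sigma_i,J)$ and $w_{i+1}=w_i/(2T_i^2)$. The weights at least halve at each step, so they sum to at most $1$.

*The limit.* Let $z$ be the infinite sequence extending every $\sigma_i$, and let $f^\star=h_z$. Let $\mathcal P$ spread mass $w_l$ uniformly over copy $\sigma_l$ for every $l$, with the remainder on $x_\circ$.

The target $f^\star$ agrees with $h_{\sigma_{i+1}}$ on the support of $\mathcal P_i$. The total variation distance between $\mathcal P$ and $\mathcal P_i$ is $\sum_{l>i}w_l\le T_i^{-2}$. So the runs under $(f^\star,\mathcal P)$ and $(h_{\sigma_{i+1}},\mathcal P_i)$ can be coupled to coincide for $T_i$ rounds, except with probability at most $1/T_i$. It follows that

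$$\mathcal M_{T_i}(\mathcal A;f^\star,\mathcal P)\ge i\log T_i-1\qquad\text{for every }i.$$

This contradicts $\mathcal M_T(\mathcal A;f^\star,\mathcal P)=O(\log T)$. $\square$
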